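# EHash: Equalized Loads and Tight Variance Bounds for Bin Matching on Sparse Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash and its one permutation variants compare two sets by counting matches in $k$ aligned bins. Amortization Hashing (AHash) proposes to improve accuracy by balancing the load of the bins. We determine how far load balancing can go for sets of size $n$, when $n\le k\le n^2$ and the universe is large. We consider every sketch whose bins hold an element or stay empty, and whose expected match count depends only on the overlap and is proportional to it within a factor of two. Over pairs with positive Jaccard similarity at most $J\le 1/3$, the best worst-case relative variance of the match count is
$$\Theta\big(J+\sqrt{n/k}\big)$$
times that of MinHash. In this measure, AHash, SuperMinHash and all unbiased densifications gain at most a constant factor. The polynomial gain is attained by *Equalized Hashing (EHash)*, which gives almost every element exactly the same number $\Theta(\sqrt{k/n})$ of bins and leaves most bins empty. With fully random hashing, it runs in $O(k)$ expected time and estimates $J$ from the match count with mean square error $O(J^2/k+J\sqrt n/k^{3/2})$.

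## 1 Introduction

### 1.1 Background

MinHash (Broder et al., 2000) turns a set into $k$ values. Two sets agree in each position with probability equal to their Jaccard similarity $J$, and the fraction of matches has variance $J(1-J)/k$.

The values are *aligned*: position $i$ is compared only with position $i$. Alignment makes the match count an inner product and supports indexing. For this reason the format is used even when $k$ exceeds the set size $n$. We study this sparse regime, in which empty bins and unequal loads matter most.

### 1.2 Prior Art and Their Limitations

**One Permutation Hashing (OPH) gives each element one bin.** An element is lost whenever another takes its bin (Li et al., 2012). In a large universe the variance remains of order $J(1-J)/k$, even after normalizing by the number of non-empty bins.

**Densification and amortization fill all the bins.** Densification copies values into empty bins (Shrivastava & Li, 2014; Shrivastava, 2017). AHash (Anonymous) first lets paired bins share spare elements. Both aim at a match probability of exactly $J$, which forces a min-wise structure (Broder & Mitzenmacher, 2001).

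**Correlated permutations improve the constant.** Fast Similarity Sketching (Dahlgaard et al., 2017), SuperMinHash (Ertl, 2017) and C-MinHash (Li & Li, 2021) correlate the positions. SuperMinHash roughly halves the variance on sparse sets.

**Larger gains are known in other settings.** Odd Sketches help when $J$ is near one (Mitzenmacher et al., 2014). In private set intersection, two parties can compare every common element exactly once by using *different* placement rules (Pinkas et al., 2018). We know of no earlier unbounded gain at low similarity when all sets use the same rule and only matches are counted.

**Space lower bounds do not apply.** Pagh et al. (2014) bound the number of bits needed to estimate intersections. When $k\ge n$ a sketch can contain the whole set, so any obstacle must come from the way sketches are compared.

### 1.3 Our Solution: Equalized Hashing

We keep AHash's goal of treating elements fairly, and drop its goal of filling the bins.

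The intuition is as follows. Let every element claim $M$ bins. For $M$ a small multiple of $\sqrt{k/n}$, almost all conflicts lie in trees. They can then be resolved so that no element loses more than one bin. Some elements now hold $M$ bins and others $M-1$, and this difference alone is as noisy as MinHash.

We therefore make every element that lost nothing **give up one random bin**. A common element then produces $M-2$ matches, unless it lacks the same bin in both sketches. That happens by coincidence, with probability $O(1/M)$, or through a conflict involving another common element, with probability $O(J)$. These are the two terms of our bound, and we prove that neither can be removed.

Resolving conflicts along trees is familiar from perfect hashing and cuckoo hashing (Majewski et al., 1996; Pagh & Rodler, 2004). Giving each element most of its claimed cells appears in Buhrman et al. (2002). The new step in the construction is the deliberate discarding.

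### 1.4 Key Contributions

1) For $k\ge1600n$, EHash estimates the overlap $a$ of two sets of size at most $n$ with mean square error $O(a^2/k+a(n/k)^{3/2})$. (Theorem 1)

2) Suppose a single common element produces $g$ matches on average. Then the variance ratio to MinHash at overlap one is $\Omega(\min\{1,\,gn/k+1/g\})$. OPH has $g\le1$ and unbiased sketches have $g\ge k/(2n)$, so both gain only a constant. The optimum lies at $g=\Theta(\sqrt{k/n})$. (Theorem 2)

3) The optimal worst-case ratio over overlaps $1,\dots,a$ is $\Theta(a/n+\sqrt{n/k})$ for every $a\le n/2$. For large $a\le n^{1-\varepsilon}$, overlaps in $[a/2,a]$ already force this bound, with a constant depending on $\varepsilon$. (Theorems 3 and 4)

Items 2 and 3 concern the proportional sketches defined next, with $n\le k\le n^2$ and a universe of size at least a fixed power of $n$.

## 2 Preliminaries

### 2.1 Formal Definitions

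Let $\mathscr U$ be a finite universe, $n\ge2$ and $\lambda=k/n$. The letters $c$ and $C$ denote positive absolute constants.

A **sketch** maps each $n$-set $A\subset\mathscr U$ to a random vector $f(A)\in(A\cup\{\bot\})^k$, where $\bot$ marks an empty bin. It may use a seed $\omega$ shared by all sets, fresh private coins for each set, and unlimited computation. The **match count** is
$$K(A,B)=\#\{i:\ f_i(A)=f_i(B)\ne\bot\}.$$

A sketch is **proportional** if $\mathbb E K(A,B)=G(|A\cap B|)$ for some function $G$ and all distinct $n$-sets, and
$$g:=G(1)>0,\qquad ag/2\le G(a)\le 2ag\quad(1\le a\le n/2).$$

Unbiased sketches have $G(a)=ka/(2n-a)$, so they are proportional with $g\ge\lambda/2$. OPH with its empty bins left empty is proportional with $g\le1$.

### 2.2 Use Match Counts for Computing Similarities

Two $n$-sets with overlap $a$ have similarity $J=a/(2n-a)$. The match count of MinHash has relative variance $(1-J)/(kJ)$. We define the **variance ratio**
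$$R(a)=\frac{kJ}{1-J}\cdot\max_{|A\cap B|=a}\frac{\operatorname{Var}K(A,B)}{G(a)^2}.\tag{1}$$
For an unbiased sketch, this is its worst-case variance divided by that of MinHash. For $a\le n/2$, that is $J\le1/3$, the factor $kJ/(1-J)$ lies between $\lambda a/2$ and $\lambda a$.

When $G$ is strictly increasing on $\{0,\dots,n\}$, we interpolate it linearly and use the estimators
$$\hat a=G^{-1}\big(\min\{K,G(n)\}\big),\qquad \hat J=\frac{\hat a}{2n-\hat a}.\tag{2}$$

## 3 Algorithm

### 3.1 Equalized Hashing

Assume $\lambda\ge1600$. For smaller $\lambda$, existing sketches already attain our variance bound up to a constant. Set
$$M=\lfloor\sqrt\lambda/8\rfloor\ge5,\qquad w=\lfloor k/M\rfloor\ge64nM.$$
Arrange $Mw$ of the bins in $M$ rows of width $w$. The seed consists of independent fully random functions $h_1,\dots,h_M:\mathscr U\to[w]$ and a random priority $h_0:\mathscr U\to[0,1]$.

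**Insertion.** Each $x\in A$ claims the $M$ bins $(r,h_r(x))$. Two elements are adjacent if they claim a common bin.

**Amortization.** Order each connected component by breadth-first search, using $h_0$ to choose the root and break ties. Every claimed bin goes to its earliest claimant.

**Equalization.** Each $x$ draws a private uniform row $r_A(x)$. If $x$ has lost no bin, its bin in that row is emptied.

A set with fewer than $n$ elements is first padded with fresh dummy elements, whose bins are emptied at the end. The distribution of $K(A,B)$ therefore depends only on $|A\cap B|$.

### 3.2 Time and Memory Overhead

EHash makes $O(\sqrt{nk})$ hash evaluations and fills at most $nM=O(\sqrt{nk})$ bins. The uniform priorities can be sorted in $O(n)$ expected time, and the search is linear in the number of claims. Including initialization, the expected time is $O(k)$.

The function $G$ depends only on $n$ and $k$. It can be tabulated once by simulation, to any inverse-polynomial accuracy in polynomial time. Unlike MinHash, EHash needs the size bound $n$ and access to the whole set.

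## 4 Guarantees and Applications

### 4.1 Accuracy

For $n$-sets with $0<J\le1/3$, Appendix A gives the following comparison. The lower bounds assume $n\le k\le n^2$ and a large universe.

| Sketch | $g$ | Worst ratio $R$ over similarities in $(0,J]$ |
|---|---|---|
| OPH with empty bins | $\le1$ | $\Omega(1)$ |
| Any unbiased sketch | $\Theta(k/n)$ | $\Omega(1)$ |
| EHash | $\Theta(\sqrt{k/n})$ | $O(J+\sqrt{n/k})$ |
| Any proportional sketch | any | $\Omega(J+\sqrt{n/k})$ |

The map $a\mapsto a/(2n-a)$ is $(2/n)$-Lipschitz on $[0,n]$. Hence Theorem 1 gives, with the bias included,
$$\mathbb E(\hat J-J)^2\le C\,\frac Jk\Big(J+\sqrt{n/k}\Big).$$
For example, at $k=n^2$ and $J=\Theta(n^{-1/2})$ this improves on MinHash and SuperMinHash by a factor of order $\sqrt n$.

By Markov's inequality, rounding $\hat a$ recovers any given overlap of at most $a$ with probability $0.9$ once $k\ge C(na^{2/3}+a^2)$. For $a\le n/2$, MinHash needs $k=\Omega(na)$ before its standard deviation falls below the gap between consecutive overlaps.

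### 4.2 Linear Learning

Encode filled bins one-hot and empty bins by zero, as in Li et al. (2012). Then $K$ is an inner product of vectors with $O(\sqrt{nk})$ nonzeros. By Theorem 1, the expectation of $K/(M-2)$ is within a factor $1\pm1/(M-2)$ of the linear kernel $|A\cap B|$.

## 5 Conclusion

For proportional sketches with $n\le k\le n^2$, the best variance ratio over similarities up to $J\le1/3$ is of order $J+\sqrt{n/k}$. It is reached by equalizing the loads of elements while leaving most bins empty.

The lower bounds concern the variance of the match count. They do not restrict arbitrary decoders, which could read the set from the sketch or exploit rounding. We have not optimized the constants or run experiments, and the optimum for $k\gg n^2$ remains open.

## References

- Anonymous. AHash: A load-balanced one permutation hash. Manuscript.
- K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
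- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. *JCSS*, 2000.
- A. Broder, M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.
- H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 2002.
- S. Dahlgaard, M. Knudsen, M. Thorup. Fast similarity sketching. *FOCS*, 2017.
- O. Ertl. SuperMinHash. arXiv:1706.05698, 2017.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- P. Li, A. Owen, C.-H. Zhang. One permutation hashing. *NIPS*, 2012.
- X. Li, P. Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.
- B. Majewski, N. Wormald, G. Havas, Z. Czech. A family of perfect hashing methods. *Computer Journal*, 1996.
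- M. Mitzenmacher, R. Pagh, N. Pham. Efficient estimation for high similarities using Odd Sketches. *WWW*, 2014.
- R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM TOCT*, 2014.
- R. Pagh, F. Rodler. Cuckoo hashing. *J. Algorithms*, 2004.
- R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.
- B. Pinkas, T. Schneider, C. Weinert, U. Wieder. Efficient circuit-based PSI via cuckoo hashing. *EUROCRYPT*, 2018.
- A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017.
- A. Shrivastava, P. Li. Densifying one permutation hashing via rotation for fast near neighbor search. *ICML*, 2014.

## A Theoretical Analysis

We start with a sketch whose elements come from an atomless probability space. For $0\le b\le n$, draw $2n-b$ independent elements: $b$ common to $A$ and $B$, and $n-b$ more for each set. Let $K_b$ be the match count, and write $G(b)=\mathbb EK_b$ and $V_b=\operatorname{Var}K_b$. Note that $K_0=0$.

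Fix the seed $\omega$. For a set $S$ with $|S|\le n$, complete $S$ to an $n$-set $A$ with independent elements, and define
$$P(S)_{i,x}=\Pr[f_i(A)=x\mid\omega]\qquad(x\in S).$$
All other coordinates of $P(S)$ are zero. If $S$ and $T$ are completed independently, the expected match count given $\omega$ is $\langle P(S),P(T)\rangle$.

The first lemma is a form of the positivity used in noise-stability bounds for hashing (O'Donnell et al., 2014). Write $\Delta$ for the forward difference.

**Lemma 1 *Nonnegative Differences.*** *Let $b+r\le n$. Let $X$ and $Y$ consist of $b$ and $r$ independent elements. Then*
$$\Delta^rG(b)=\mathbb E\Big\|\sum_{S\subseteq Y}(-1)^{|S|}P(X\cup S)\Big\|^2\ge0.\tag{3}$$
*In particular, $G$ is convex and $G(1)\le\lambda$. The differences of $F(b)=\mathbb EK_b^2$ are also nonnegative.*

**Proof A.1** The expectation expands to $\sum_{S,T}(-1)^{|S|+|T|}G(b+|S\cap T|)$. This equals $\Delta^rG(b)$, because $\sum_{S,T}(-1)^{|S|+|T|}z^{|S\cap T|}=(z-1)^r$. Convexity gives $G(1)\le G(n)/n\le k/n$. For $F$, repeat the argument with the coordinates $\Pr[f_i(A)=x,\ f_j(A)=y\mid\omega]$, where $x,y\in S$. ∎

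### A.1 The Upper Bound

**Theorem 1 *Variance of EHash.*** *Let $k\ge1600n$. For sets of size at most $n$ with overlap $a$, EHash satisfies*
$$a(M-3)\le G(a)\le a(M-1),\qquad \operatorname{Var}K\le C\Big(\frac{a^2}{n}+\frac aM\Big).$$
*It is proportional, it has $R(a)\le C(a/n+\lambda^{-1/2})$ for $1\le a\le n/2$, and*
$$\mathbb E(\hat a-a)^2\le C\big(a^2/k+a\lambda^{-3/2}\big).$$

**Proof A.2** If $a=0$ then $K=0$, so let $a\ge1$. After padding, $U=A\cup B$ has $u\in[n,2n]$ elements. Put $q=M/w$, so that $uq\le1/32$.

*Step 1: the mean.* Let $O_A(x)$ be the set of rows in which $x$ holds no bin in $f(A)$. This set is never empty, and
$$K=a(M-2)+Z,\qquad Z=\sum_{x\in A\cap B}Z_x,\qquad Z_x=2-|O_A(x)\cup O_B(x)|\le1.$$
Each row of $O_A(x)\cup O_B(x)$ is $r_A(x)$, $r_B(x)$, or a row in which another element of $U$ claims the bin of $x$. The expected number of rows of the last kind is at most $uq<1$. This proves the bounds on $G$. Since $M\ge5$, they imply proportionality.

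*Step 2: loads in a component.* Consider the bipartite graph joining elements to the bins they claim. A component with $t$ elements has cycle rank
$$\eta=\sum_{\text{its bins}}(\text{number of claimants}-1)-(t-1).$$

In a component of $A$, amortization causes $t-1+\eta$ losses in total. The root loses no bin, and every other element loses at least one. After equalization, the sum of $|O_A(x)|-1$ over the component is therefore exactly $\eta$. In particular, every element of a tree holds exactly $M-1$ bins.

Now let $\Gamma$ be a component of $U$, with parameters $t$ and $\eta$. Passing to a subgraph cannot increase the total cycle rank. Also $-Z_x\le(|O_A(x)|-1)+(|O_B(x)|-1)$. Hence
$$-2\eta\le\sum_{x\in\Gamma\cap A\cap B}Z_x\le t.\tag{4}$$
The same bounds hold if an element is deleted from both sets and the algorithm is rerun without further padding.

*Step 3: components are small.* Let $t_x,\eta_x$ be the parameters of the component of $x$ in $U$. Suppose $t_x=t$ and $\eta_x\ge j$. Then there are $t-1$ true equations $h_r(y)=h_r(z)$ forming a spanning tree on its elements. They can be extended by $j$ further true equations so that the chosen equations form a forest within each row. This is possible because a maximal such system has $t-1+\eta_x$ equations.

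Any given system of this kind holds with probability $w^{-(t-1+j)}$. By Cayley's formula and $t^{t-1}/t!\le e^{t-1}$,
$$\Pr[t_x=t,\ \eta_x\ge j]\le\binom{u-1}{t-1}t^{t-2}q^{t-1}\frac{(t^2q)^j}{j!}\le10^{1-t}\,\frac{(t^2q)^j}{j!}.$$

Put $\Phi_x=t_x(t_x+2\eta_x)^2$. For $j\ge1$ we have $(t+2j)^2\le18t^22^j$. Since $t^2q\le t/32$, we also have $\sum_{j\ge1}(2t^2q)^j/j!\le2t^2q\,e^{t/16}$. Summing over $t$ gives
$$\mathbb E[t_x\Phi_x]\le C,\qquad \mathbb E[\Phi_x1\{\eta_x\ge1\}]\le C/n.\tag{5}$$

*Step 4: coincidences are rare.* Fix a common element $x$. Call row $r$ *exposed in $A$* if $r=r_A(x)$, or if $h_r(y)=h_r(x)$ for some $y\in A\setminus B$. Define *exposed in $B$* likewise. Let $E_x$ be the event that some row is exposed in both.

This event is a union of elementary events, each specifying the row and one witness on each side. A witness is either the private coin or an element. The probabilities of the elementary events sum to at most
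$$M(1/M+n/w)^2\le2/M.$$

Conditioning on an elementary event changes the law of the hash values only by overwriting $h_r(y)$ with $h_r(x)$ for at most two specified elements $y$. The new component of $x$ lies in the union of the old components of $x$ and these elements. By (5), the conditional expectation of $t_x^3$ is bounded. Thus
$$\mathbb E[t_x^3\,1_{E_x}]\le C/M.\tag{6}$$

*Step 5: the variance.* The hash values and private coins of different elements are independent. Let $Z^{-y}$ be the value of $Z$ after deleting $y$ as in Step 2. It does not depend on the variables of $y$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives
$$\operatorname{Var}Z\le\sum_{y\in U}\mathbb E(Z-Z^{-y})^2.$$

Deleting $y$ affects only its own component. By (4), the elements of one component contribute at most $t(t+2\eta)^2$ to $\sum_y(Z-Z^{-y})^2$.

A component with no common element contributes zero. So does a tree with exactly one common element $x$ for which $E_x$ fails. Indeed, $O_A(x)$ and $O_B(x)$ are then distinct singletons, both before and after deleting another element, so $Z_x=0$ throughout. Deleting $x$ itself removes a zero term.

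Let $E'_x$ be the event that the component of $x$ contains another common element. We have shown that
$$\operatorname{Var}Z\le\sum_{x\in A\cap B}\mathbb E\big[\Phi_x1_{E'_x}+\Phi_x1\{\eta_x\ge1\}+t_x^31_{E_x}\big].$$
By symmetry among the elements of $U\setminus\{x\}$,
$$\Pr[E'_x\mid t_x,\eta_x]\le\frac{(t_x-1)(a-1)}{u-1}.$$
Now (5) and (6) give $\operatorname{Var}K\le Ca(a/n+1/M)$.

The bound on $R$ follows from (1) and $M=\Theta(\sqrt\lambda)$. Finally, identify each element with its hash values $(h_0,\dots,h_M)$, which have an atomless law. By Lemma 1, every increment of $G$ is at least $G(1)\ge M-3$. Hence $|\hat a-a|\le|K-G(a)|/(M-3)$, which gives the last claim. ∎

### A.2 The Lower Bounds

From now on the sketch is any proportional sketch, $n\le k\le n^2$, and $|\mathscr U|\ge n^{C_0}$ for a sufficiently large absolute constant $C_0$.

We use twice that an integer-valued variable with mean $\mu\in[0,1]$ has variance at least $\mu(1-\mu)$. First, if $g<1/(2n)$, then $G(b)<1/2$ for all $1\le b\le n/2$. So $R(b)\ge1/2$, and all the lower bounds below hold. We may therefore assume $g\ge1/(2n)$.

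**Passing to independent elements.** Extend the sketch to the atomless space $\mathscr U\times[0,1]$ as follows. If the $n$ first coordinates are distinct, run the sketch on them and report the corresponding tagged elements. Otherwise leave all bins empty.

Among the $2n-b$ samples, a first coordinate repeats with probability at most $\theta=2n^2/|\mathscr U|$. So for $b\le n/2$ the mean changes by at most $\theta k$, and $V_b$ exceeds the original maximum variance by at most $\theta k^2$. For $1\le b\le n/2$ the original means are at least $1/(4n)$, so they change by a factor of at most $1.1$.

We keep the letters $G$ and $g$ for the extended sketch. Then
$$g\ge\frac1{3n},\qquad G(b)\le3bg\quad(b\le n/2).\tag{7}$$
By (1), the original variance ratio satisfies
$$R(b)\ge\frac{\rho(b)}{27}-14\,n^{10-C_0},\qquad\text{where}\quad\rho(b):=\frac{\lambda V_b}{b\,g^2}.$$
Our final bounds on $\rho$ are all at least of order $n^{-1/2}$, so the error term is absorbed. It suffices to prove the lower bounds with $\rho$ in place of $R$.

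**Theorem 2 *One Common Element.*** *Under the assumptions of Section A.2,*
$$R(1)\ge c\min\Big\{1,\ \frac g\lambda+\frac1g\Big\}\ge c\,\lambda^{-1/2}.$$

**Proof A.3** We may assume $\rho(1)\le1/64$. Since $g\le\lambda$ and $\lambda\ge1$, this gives $V_1\le\min\{g,g^2\}/64$.

*Step 1: most matches come from nearly certain bins.* Let $x$ be the common element and $p_i(x)=P(\{x\})_{i,x}$. Given $(\omega,x)$, the count $K_1$ is the inner product of two independent copies of a $0/1$ vector with mean $p$. If that vector has covariance matrix $\Sigma$, the conditional variance of $K_1$ is
$$v=2p^{\mathsf T}\Sigma p+\|\Sigma\|_F^2\ge\sum_ip_i^2(1-p_i)^2.\tag{8}$$
Moreover, $\mathbb E\|p\|^2=g$ and $V_1=\mathbb Ev+\operatorname{Var}\|p\|^2$.

Call bin $i$ **secure for $x$**, written $s_i(x)=1$, if $p_i(x)\ge3/4$ and $\|p(x)\|^2\le2g$. Otherwise put $s_i(x)=0$. Define
$$d=\sum_is_i,\qquad \ell=\sum_is_i(1-p_i),\qquad \gamma=\sum_{i:\,p_i<3/4}p_i^2.$$
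Then $d\le4g$ always. By (8) and Cauchy–Schwarz,
$$v\ge\frac{\gamma}{16}+\frac{9\ell^2}{16d},\tag{9}$$
where the last term is zero if $d=0$.

If $\|p\|^2\le2g$, then $\|p\|^2\le d+\gamma$. Otherwise $\|p\|^2\le2(\|p\|^2-g)^2/g$. Taking expectations gives $g\le\mathbb Ed+16V_1+2V_1/g$, so
$$D:=\mathbb Ed\ge g/2.\tag{10}$$

*Step 2: secure bins must sometimes be lost.* Fix $\omega$ and $i$, and let $\pi_i=\mathbb E_xs_i(x)$. For a random $n$-set, bin $i$ holds an element for which it is secure with probability $n\,\mathbb E_x[s_ip_i]$. This requires the set to contain such an element. Hence, as in the feasibility condition of Border (1991),
$$n\,\mathbb E_x[s_ip_i]\le1-(1-\pi_i)^n.$$
In particular $n\pi_i\le4/3$. By Bonferroni's inequality,
$$n\,\mathbb E_x[s_i(1-p_i)]\ge\binom n2\pi_i^2-\binom n3\pi_i^3\ge\frac{n^2\pi_i^2}{8}.$$
Sum over $i$, average over $\omega$ and apply Cauchy–Schwarz to obtain
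$$L:=\mathbb E\ell\ge\frac{D^2}{8\lambda}.\tag{11}$$

*Step 3: large $g$.* By (9)–(11) and Cauchy–Schwarz,
$$V_1\ge\frac{9L^2}{16D}\ge\frac{g^3}{1024\lambda^2}.\tag{12}$$

*Step 4: small $g$.* We claim that $v\ge\ell/(32d)$ whenever $d\ge1$. If $\ell>1/8$ or $\gamma\ge\ell/2$, this follows from (9). In the remaining case, the integer-valued variable $d-K_1$ has conditional mean
$$\sum_is_i(1-p_i^2)-\gamma\ \in\ [\ell/2,\,2\ell]\subseteq[0,1/4].$$
So $v\ge3\ell/8$, which proves the claim. Since $d\le4g$,
$$V_1\ge\frac{L}{128g}\ge\frac{g}{4096\lambda}.\tag{13}$$

Together, (12) and (13) give $\rho(1)\ge\max\{g/(1024\lambda),\,1/(4096g)\}$. The second inequality of the theorem follows from $g/\lambda+1/g\ge2\lambda^{-1/2}$. ∎

The next lemma shows that no sketch can cancel the noise from conflicts between two common elements.

**Lemma 2 *Two Common Elements.*** *If $\rho(1)\le2^{-25}$ and $2\le a\le n/4$, then $\rho(b)\ge2^{-21}a/n$ for some positive $b\in\{a-2,a-1,a\}$.*

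**Proof A.4** The notation and conclusions of Proof A.3 apply. Let $X$ consist of $a-2$ independent elements. For each seed, define
$$\psi(x,y)=\mathbb E_X\big\|P(X\cup\{x,y\})-P(X\cup\{x\})-P(X\cup\{y\})+P(X)\big\|^2.$$
Let $\Pi=(I-\mathbb E_x)(I-\mathbb E_y)$ be double centering with the seed fixed. Norms of functions are taken in $L^2$ over $(\omega,x,y)$. We bound $\|\Pi\psi\|$ from both sides.

*Step 1: the variances bound $\Pi\psi$ from above.* Expanding the square,
$$\psi=\sum_{S,T\subseteq\{x,y\}}(-1)^{|S|+|T|}\kappa_{S,T},\qquad\kappa_{S,T}=\mathbb E_X\langle P(X\cup S),P(X\cup T)\rangle.$$
The operator $\Pi$ kills every term except the nine with $S\cup T=\{x,y\}$.

Each of these nine equals $\mathbb E[K_b\mid\omega,x,y]$ for $b=a-2+|S\cap T|$. Here each of $x$ and $y$ has one of three roles: common, only in $A$, or only in $B$. Thus $\Pi\kappa_{S,T}$ is a second-order term in the orthogonal decomposition of $K_b$ over its independent elements (Hoeffding, 1948).

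The number of pairs of sampled elements with the same roles as $x,y$ is one of
$$\binom a2,\qquad(a-1)(n-a+1),\qquad\binom{n-a+2}2,\qquad(n-a+2)^2.$$
Each is at least $\binom a2$. The corresponding terms are orthogonal, and by symmetry they have equal norms. With $V^*=\max\{V_{a-2},V_{a-1},V_a\}$, the triangle inequality gives
$$\|\Pi\psi\|^2\le81\,V^*\Big/\binom a2.\tag{14}$$

*Step 2: $\psi$ has a small mean.* By (3), $\mathbb E\psi=\Delta^2G(a-2)$. Expand $G(\lfloor n/2\rfloor)$ by Newton's formula at $a-2$. All terms are nonnegative by Lemma 1, so (7) gives
$$\frac{3ng}{2}\ge G(\lfloor n/2\rfloor)\ge\binom{\lfloor n/2\rfloor-a+2}{2}\mathbb E\psi\ge\frac{n^2}{32}\,\mathbb E\psi.$$
By (12) and $k\le n^2$, we have $g\le1024\lambda\rho(1)\le2^{-15}n$. Hence
$$\mathbb E\psi\le48g/n\le1/512.\tag{15}$$

*Step 3: $\psi$ is large on conflicting pairs.* Let $N(x,y)=\sum_is_i(x)s_i(y)$. Suppose bin $i$ is secure for both $x$ and $y$. Consider the coordinates $(i,x)$ and $(i,y)$ of the vector defining $\psi$. Their averages over $X$ add up to
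$$P(\{x,y\})_{i,x}+P(\{x,y\})_{i,y}-p_i(x)-p_i(y)\le1-\tfrac32=-\tfrac12,$$
because the bin holds at most one element. By Jensen's inequality, their mean squares add up to at least $1/8$. Therefore $\psi\ge N/8$.

*Step 4: centering does not remove the conflicts.* Use the test function
$$\tau(x,y)=\sum_{i:\ \pi_i\ge g/(4k)}\frac{s_i(x)s_i(y)}{\pi_i},\qquad\text{and put}\quad\Lambda=\mathbb E[\tau N].$$
It has three properties.

- Since $d\le4g$, both $\mathbb E_x\tau$ and $\mathbb E_y\tau$ are at most $4g$.
- Since $N\ge1$ wherever $\tau>0$, (10) gives $\Lambda\ge\mathbb E\tau\ge D-g/4\ge g/4$.
- Since $\tau\le(4k/g)N$, we have $\|\tau\|^2\le4k\Lambda/g$.

The projection $\Pi$ is self-adjoint, and $\psi,\tau\ge0$. By Step 3 and (15),
$$\mathbb E[\tau\,\Pi\psi]=\mathbb E[\psi\,\Pi\tau]\ge\frac\Lambda8-8g\,\mathbb E\psi\ge\frac\Lambda8-\frac g{64}\ge\frac\Lambda{16}.$$
Cauchy–Schwarz now yields
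$$\|\Pi\psi\|^2\ge\frac{(\Lambda/16)^2}{4k\Lambda/g}\ge\frac{g^2}{4096k}.$$

With (14), this gives $V^*\ge2^{-21}a^2g^2/k$. Since $V_0=0$, the maximum $V^*$ is attained at a positive $b\le a$. For that $b$ we have $\rho(b)\ge2^{-21}a/n$. ∎

**Theorem 3 *Optimal Variance.*** *Let $n\le k\le n^2$, $|\mathscr U|\ge n^{C_0}$ and $1\le a\le n/2$. Then, with absolute constants,*
$$\inf_{\text{proportional sketches}}\ \max_{1\le b\le a}R(b)=\Theta\Big(\frac an+\sqrt{\frac nk}\Big).$$

**Proof A.5** For the upper bound, use Theorem 1 if $\lambda\ge1600$. Otherwise use MinHash, which has $R=1$.

For the lower bound, we are done if $\rho(1)>2^{-25}$, so assume the opposite. Theorem 2 supplies the term $\lambda^{-1/2}$. Let $a'=\min\{a,\lfloor n/4\rfloor\}$.

If $a'\le1$, then $a\le3$. So $a/n\le3\lambda^{-1/2}$, and nothing more is needed. Otherwise $a'\ge a/4$, and Lemma 2 applied to $a'$ supplies the term $a/n$. ∎

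The proof above finds the term $\sqrt{n/k}$ at overlap one. Our last theorem shows that it persists at larger overlaps.

**Theorem 4 *Optimality at Larger Overlaps.*** *For every $0<\varepsilon<1$ there are $a_\varepsilon$ and $c_\varepsilon>0$ with the following property. Under the assumptions of Section A.2, if $a_\varepsilon\le a\le n^{1-\varepsilon}$, then*
$$\max_{a/2\le b\le a}R(b)\ge c_\varepsilon\Big(\frac an+\sqrt{\frac nk}\Big).$$

**Proof A.6** Put $m=\lceil8/\varepsilon\rceil$. Taking $a_\varepsilon$ large makes $n$ large and ensures $4m\le a\le n/4$. Truncate the Newton expansions of $G$ and $F$:
$$G_m(b)=\sum_{r\le m}\binom br\Delta^rG(0),\qquad F_m(b)=\sum_{r\le m}\binom br\Delta^rF(0).$$

All the coefficients are nonnegative by Lemma 1, and $\binom br\le(b/n)^r\binom nr$. Since $G(n)\le k$ and $F(n)\le k^2$, the omitted tails are at most $k(b/n)^{m+1}$ and $k^2(b/n)^{m+1}$. So for $b\le a$,
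$$\big|V_b-F_m(b)+G_m(b)^2\big|\le2k^2(b/n)^{m+1}\le2n^{-4}.$$

The polynomial $F_m-G_m^2$ vanishes at zero. Write it as $bQ(b)$. Then $\deg Q\le2m-1$ and $Q(1)=V_1$. Choose $2m$ integers in $[a/2,a]$ with gaps of at least $a/(8m)$. Lagrange interpolation at these points gives
$$V_1\le(8m)^{2m}\Big(\max_{a/2\le b\le a}\frac{V_b}{b}+2n^{-4}\Big).$$

By Proof A.3 and (7), $V_1\ge cg^2\lambda^{-3/2}\ge (c/9)\,n^{-7/2}$. For large $n$ the error term is therefore at most $V_1/2$, and
$$\max_{a/2\le b\le a}\rho(b)\ge\frac{\rho(1)}{2(8m)^{2m}}.$$

If $\rho(1)>2^{-25}$, this proves the theorem. Otherwise it supplies the term $\lambda^{-1/2}$ through Proof A.3, and Lemma 2 supplies the term $a/n$. ∎
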